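# When the order of the input matters: asymptotically optimal regret for deterministic finite-state learning from an inconsistent source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandelshtam and Komarova modeled language regularization by a learner whose state is a probability vector on $M$ competing forms, moved by a fixed increment after each sentence. We ask how far this algorithm can be improved when the sentences may arrive in any order. A learner is judged by its regret: the worst-case amount by which its long-run agreement with the source falls below that of a speaker who always uses the source's most common form. For every fixed $M\ge2$, we prove that the least regret of a learner with $S$ states and deterministic, time-invariant updates is
$$(1+o(1))\,\frac{M-1}{2M}\left(\frac{M}{(M-1)!\,S}\right)^{1/(M-1)}\qquad(S\to\infty).$$
The case $M=2$ was known. The lower bound is proved by optimal transport. It is attained asymptotically by the Mandelshtam–Komarova update itself, once that update is changed on the boundary of the simplex. For $M\ge3$ a change is necessary, since the regret of the original algorithm tends to $1/2-1/M$ as its increment tends to zero. We also determine, apart from cases of equality, which forms a stationary source with given frequencies can make the original algorithm adopt.

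## 1 Introduction

Children who are exposed to inconsistent language often end up more consistent than their teachers. Singleton and Newport (2004) described a deaf child, Simon, who acquired American Sign Language from two non-native signers and came to use many of its morphemes more reliably than they did. Hudson Kam and Newport (2005, 2009) observed similar behavior with artificial languages. When a learner uses a form more often than the source does, one speaks of *frequency boosting*.

Mandelshtam and Komarova (2014) proposed a simple mechanism for this effect. Their learner stores the probabilities with which it uses $M$ forms of a rule. After each sentence, the form just heard gains $s$ and every other form loses $s/(M-1)$, with a correction that keeps the probabilities nonnegative. For two forms they proved that the more common form is boosted, and that it is used almost exclusively as $s\to0$. For three forms they gave numerical evidence. Asymmetric and nonlinear updates were later studied by Rische and Komarova (2016) and Ma and Komarova (2017).

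Mandelshtam and Komarova ask that a learner be robust and computationally cheap, and they require of the source only that its statistics be constant in time. Their analysis, however, takes the sentences to be independent. Does the algorithm survive a change in the order of the sentences? Could a different algorithm do the same job with less memory?

The closest work on the second question concerns prediction of individual sequences. For two symbols, Meron and Feder (2004) showed that the optimal regret of a deterministic $S$-state predictor under the 0–1 loss is asymptotically $1/(2S)$. Dar and Feder (2011) treated real-valued sequences under square loss. Lehrer and Solan (2009) constructed bounded-memory strategies for general approachability problems, and Peng and Rubinstein (2023) studied how memory must grow with the number of experts. We know of no earlier sharp asymptotic formula for the 0–1 loss with three or more symbols.

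In this paper we obtain such a formula for every fixed $M$. It shows that the increments $s$ and $-s/(M-1)$ make asymptotically optimal use of memory, including the leading constant, among all learners with deterministic, time-invariant updates. The weakness of the original algorithm lies in its boundary correction. Because of that correction, a suitably ordered source can make the learner adopt a form of frequency close to $1/M$ over one of frequency close to $1/2$.

Section 2 defines regret and formulates the original algorithm and a modified one. Section 3 analyzes both and proves the lower bound; the main result is Theorem 3.6. Section 4 returns to Simon, and Section 5 concludes.

## 2 The learning algorithms

### 2.1 Learners and their regret

Fix $M\ge2$ and put $d=M-1$. Let $\Delta\subset\mathbb R^M$ be the simplex of probability vectors, let $e_j$ be the unit vectors, and let $\mathbf 1=(1,\dots,1)$. We write
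$$v_j=e_j-\mathbf 1/M,\qquad\text{so that}\qquad \sum_jv_j=0,\quad |v_j|^2=d/M .$$
Norms are Euclidean. For a vector $x$ and a set $A$ of forms, $x(A)=\sum_{i\in A}x_i$. The notation $t^+=\max(t,0)$ is applied to vectors coordinatewise, and $[E]$ is the indicator of $E$.

A *learner* consists of a finite set of states, an initial state $\sigma_0$, an update map $T$, and an output $p(\sigma)\in\Delta$ for each state. The input is a sequence of forms $J_1,J_2,\dots$, and $\sigma_t=T(\sigma_{t-1},J_t)$. In state $\sigma$ the learner uses form $j$ with probability $p_j(\sigma)$. Thus its speech is random, while its updates are deterministic and do not depend on time.

The learner agrees with sentence $t$ with probability $p_{J_t}(\sigma_{t-1})$. Its *regret* compares it with the best perfectly consistent speaker:
$$\varepsilon=\sup_{J_1,J_2,\dots}\ \limsup_{n\to\infty}\ \max_i\ \frac1n\sum_{t=1}^n\Big([J_t=i]-p_{J_t}(\sigma_{t-1})\Big).\tag{1}$$
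A constant input shows that $\varepsilon\ge0$.

To connect this with boosting, let the input be a stationary random sequence with frequencies $\nu_i=\Pr(J_1=i)$. The learner's frequency vector $P$ is a limit point of $n^{-1}\sum_{t<n}\mathbb E\,p(\sigma_t)$. Our statements about $P$ hold for every limit point. If form 1 leads by a margin $\gamma=\nu_1-\max_{i>1}\nu_i>0$, then
$$\gamma(1-P_1)\le\nu_1-\langle\nu,P\rangle.\tag{2}$$
For independent sentences the right-hand side is at most $\varepsilon$, as one sees by taking expectations in (1). Small regret therefore forces strong boosting on independent input, and it remains meaningful for input in any order.

### 2.2 Formulation of the algorithms

**The original algorithm.** Let $L$ be a positive integer, $s=1/L$ and $N=Ld$. Measure probability in tokens of size $s/d=1/N$. A state is a vector $x\in\mathbb Z_{\ge0}^M$ with $\sum_i x_i=N$, and its output is $x/N$. When form $j$ is heard, every other form that has a token gives one token to $j$. This is the rule of Mandelshtam and Komarova (2014), started at a point of its natural grid.

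**The tally algorithm.** Let $\ell$ be a positive integer and $s=d/(M\ell)$. For $z\in\mathbb R^M$ define $\theta(z)$ and $p(z)$ by
$$\sum_i\big(z_i-\theta(z)\big)^+=\ell,\qquad p(z)=\frac{(z-\theta(z)\mathbf 1)^+}{\ell}.$$
This is the usual formula for the Euclidean projection of $z/\ell$ onto $\Delta$. The states are the tallies in
$$\mathcal Z_\ell=\Big\{z\in\mathbb Z_{\ge0}^M:\ \sum_i(z_i-1)^+<\ell\le\sum_iz_i\Big\},$$
and the output is $p(z)$. When form $j$ is heard, put $y=z+e_j$, so that $\sum_i(y_i-1)^+\le\ell$. The new state is
$$z'=\begin{cases}y,&\text{if }\sum_i(y_i-1)^+<\ell,\\ (y-\mathbf 1)^+,&\text{if }\sum_i(y_i-1)^+=\ell.\end{cases}\tag{3}$$
In the second case $\theta(y)=1$ and $\theta(z')=0$. Hence in both cases $z'\in\mathcal Z_\ell$ and $p(z')=p(y)$.

The tally algorithm keeps both features of the original. First, its states are probabilities: $0\le\theta(z)<1$ on $\mathcal Z_\ell$, so the output determines the state through $z_i=\lceil\ell p_i\rceil$. Second, if all $p_i(z)>0$, then all $z_i\ge1$ and $\theta(y)=\theta(z)+1/M$. Consequently
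$$p(z')=p(z)+v_j/\ell .$$
The form heard gains $s$, and each other form loses $s/(M-1)$. The two update rules differ only when some form has probability zero.

The ingredients of this modification are familiar. The projection is that of online gradient methods (Zinkevich, 2003), and the simultaneous decrement recalls the counting algorithm of Misra and Gries (1982). What matters here is that the rule closes on a small set of states and incurs no extra regret at the boundary.

## 3 Properties of the learning algorithms

### 3.1 The original algorithm

We say that the original algorithm *adopts* form $i$ from a source if $P_i\to1$ as $L\to\infty$. Our first theorem describes when this can happen. By symmetry it suffices to consider form $M$.

**Theorem 3.1.** *(a) For every stationary source, every $L$ and every set $A$ of forms, the original algorithm satisfies*
$$P(A)\ge(|A|+1)\,\nu(A)-|A|.$$
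*In particular, form $M$ can be adopted only if*
$$\nu(A)\le\frac{|A|}{|A|+1}\quad\text{for all nonempty }A\subseteq\{1,\dots,M-1\}.\tag{4}$$
*(b) If all inequalities in (4) are strict, there is a stationary ergodic source with frequencies $\nu$ for which $P_M\ge1-M!/N$, for every $L$ and every initial state.*

**Proof:** (a) Let $x'$ be the state that follows $x$ when $j$ is heard. If $j\notin A$, the set $A$ loses at most $|A|$ tokens. If $j\in A$, it gains at least one, unless it already holds all $N$. Therefore
$$x'(A)-x(A)\ge[j\in A]-|A|\,[j\notin A]-x(A)/N .$$
Take expectations and average over time. The left side telescopes, which gives the bound. Adoption of form $M$ requires $P(A)\to0$ for every $A$ not containing $M$, and (4) follows.

(b) Put $K=M!$. We may assume $N\ge K$, since otherwise the bound is trivial. For $0\le k\le d$ and distinct forms $i_1,\dots,i_k$ other than $M$, consider the word
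$$i_1^{\,K/2}\ i_2^{\,K/6}\cdots i_k^{\,K/(k(k+1))}\ M^{K/(k+1)},\tag{5}$$
where exponents denote repetition. Its length is $K$. For $M=3$, one such word is $111233$.

Feed (5) to the learner in state $Ne_M$. Form $M$ loses at most one token per sentence, so it is never empty and always holds at least $N-K$ tokens. We claim that after block $h\le k$, each of $i_1,\dots,i_h$ holds $K/(h+1)$ tokens. Indeed, during block $h$ each earlier form falls from $K/h$ to $K/(h+1)$. Meanwhile $i_h$ receives $h$ tokens per sentence, one from each earlier form and one from $M$, and so reaches $K/(h+1)$. The last block empties these $k$ forms. Thus every word (5) returns the learner to $Ne_M$.

We now use the greedy description of a polymatroid (Edmonds, 1970). If a set function $f$ is nondecreasing and submodular, with $f(\emptyset)=0$, then
$$\{y\ge0:\ y(A)\le f(A)\text{ for all }A\}$$
is the convex hull of the following vectors. Choose distinct indices $i_1,\dots,i_k$ with $k\ge0$, set $y_{i_h}=f(\{i_1,\dots,i_h\})-f(\{i_1,\dots,i_{h-1}\})$, and set the other coordinates to zero.

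The function $f(A)=|A|/(|A|+1)$ qualifies, being increasing and concave in $|A|$. Its increments are $1/(h(h+1))$. So (4) says that $\nu$ is a convex combination of the frequency vectors of the words (5). If the inequalities are strict, then $(1+\delta)(\nu_1,\dots,\nu_d)$ still satisfies them for some $\delta>0$. We may therefore give positive weight to the word $M^K$, which corresponds to $k=0$.

Concatenate independent words drawn with these weights, and start at a uniformly random position in the first word. This source is stationary and ergodic, has frequencies $\nu$, and does not depend on $L$. Almost surely it eventually produces $\lceil N/K\rceil$ consecutive copies of $M^K$, which put the learner in state $Ne_M$. From then on $x_M\ge N-K$. $\square$

For two forms, (4) says that an adopted form has frequency at least $1/2$, so order cannot mislead the learner. The next theorem measures the damage that order can do with more forms.

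**Theorem 3.2.** *The regret of the original algorithm satisfies*
$$\frac12-\frac1M-\frac{M!}{L(M-1)}\ \le\ \varepsilon\ \le\ \frac12-\frac1M+\frac1{2L}.$$

**Proof:** For the lower bound we may again assume $N\ge K$. Present form $M$ for $N$ sentences, and then repeat a word (5) with $k=d$ forever. Form $i_1$ has frequency $1/2$ and form $M$ has frequency $1/M$. The learner gives total probability at most $K/N$ to the forms other than $M$, so its average agreement is at most $1/M+K/N$.

For the upper bound, consider a step from $x$ to $x'$ in which $j$ is heard, and write $p_j=x_j/N$. Let $g-1$ be the number of nonempty forms other than $j$, and let $b=[g=1]$. Then $2-b\le g\le M$. For every $i$ we have $x_i'-x_i\ge g[j=i]-1$, and hence
$$[j=i]\le\tfrac12\,(1+b+x_i'-x_i).$$
Expanding squares gives
$$|x'|^2-|x|^2=2(gx_j-N)+g(g-1).$$
Also $Mp_j\ge gp_j+(M-1)b$, because $b=1$ implies $p_j=1$. Together with $g(g-1)\le Md$, these yield
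$$p_j\ge\frac1M+\Big(1-\frac1M\Big)b-\frac1{2L}+\frac{|x'|^2-|x|^2}{2MN}.$$
Subtracting, we obtain
$$[j=i]-p_j\le(1-b)\Big(\frac12-\frac1M\Big)+\frac1{2L}+\frac{x_i'-x_i}{2}-\frac{|x'|^2-|x|^2}{2MN}.$$
The last two terms telescope when summed over time. $\square$

### 3.2 The tally algorithm

The modified boundary rule removes the term $1/2-1/M$ and leaves only half the increment.

**Theorem 3.3.** *The tally algorithm has at most $M(\ell+2d)^d/d!$ states. For every initial state, input, form $i$ and $n\ge1$,*
$$\frac1n\sum_{t=1}^n\Big([J_t=i]-p_{J_t}(\sigma_{t-1})\Big)\le\frac s2+\frac{\ell+1}{n}.$$
*In particular, its regret is at most $s/2=d/(2M\ell)$.*

**Proof:** The coordinate sum of a state lies between $\ell$ and $\ell+d$. Each of these $M$ sums is taken by at most $\binom{\ell+2d}{d}$ nonnegative integer vectors, which gives the count.

For the regret we use the standard quadratic potential
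$$\Phi(z)=\max_{q\in\Delta}\Big(\langle q,z\rangle-\frac\ell2|q|^2\Big),$$
whose maximizer is $p=p(z)$. By strong concavity, every $q\in\Delta$ satisfies
$$\langle q,z\rangle-\frac\ell2|q|^2\le\Phi(z)-\frac\ell2|q-p|^2 .$$
Moreover,
$$q_j=p_j+\langle q-p,v_j\rangle\le p_j+\frac\ell2|q-p|^2+\frac{|v_j|^2}{2\ell}.$$
Adding these and maximizing over $q$ gives $\Phi(y)\le\Phi(z)+p_j+s/2$ for $y=z+e_j$.

Put $G_i(z)=\Phi(z)-z_i$. In the second case of (3), the vectors $z'$ and $y$ have the same maximizer, and $z'=y-\mathbf 1$ on its support. Hence $\Phi(z')=\Phi(y)-1$, while $z_i'\ge y_i-1$. In both cases, therefore,
$$G_i(z')\le G_i(y)\le G_i(z)+p_j-[j=i]+s/2.\tag{6}$$
The choice $q=e_i$ shows that $G_i\ge-\ell/2$. On $\mathcal Z_\ell$ we also have
$$G_i(z)\le\Phi(z)=\theta(z)+\frac\ell2|p(z)|^2\le1+\frac\ell2 .$$
Summing (6) over time completes the proof. $\square$

As a consequence, the failure described in Theorem 3.1 disappears.

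**Theorem 3.4.** *For every stationary ergodic source in which form 1 is strictly the most frequent, the tally algorithm has $P_1\to1$ as $\ell\to\infty$. For independent sentences, $P_1\ge1-s/(2\gamma)$.*

**Proof:** The second statement follows from (2) and Theorem 3.3. For the first, note that projection does not increase distances, so the output moves by at most $1/\ell$ per sentence.

Divide the input into blocks of length $m$. In a given block, let $\hat\nu$ be the empirical frequency vector and $\bar p$ the mean output. The mean agreement in the block is at most
$$\langle\hat\nu,\bar p\rangle+m/\ell\le\langle\nu,\bar p\rangle+|\hat\nu-\nu|+m/\ell .$$
Theorem 3.3 and (2) now give
$$\gamma(1-P_1)\le s/2+\mathbb E|\hat\nu-\nu|+m/\ell .$$
Let $\ell\to\infty$ and then $m\to\infty$. The expectation tends to zero by the ergodic theorem. $\square$

### 3.3 A lower bound for all learners

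Now take an arbitrary learner with at most $S$ states and regret $\varepsilon$. Its states need not have any geometric meaning, so we first give them one.

Regard the updates as a directed graph. Choose a set $\mathcal C$ of states that is reachable from the initial state, strongly connected, and closed under updates. Fix a form $i$, and give the edge from $\sigma$ to $T(\sigma,j)$ the weight $[j=i]-p_j(\sigma)-\varepsilon$. No cycle in $\mathcal C$ has positive weight, since reaching it and repeating it would contradict (1). This use of cycles is standard in finite-memory prediction (Meron and Feder, 2004; Dar and Feder, 2011).

Let $r_i(\sigma)$ be the largest weight of a walk from a fixed state of $\mathcal C$ to $\sigma\in\mathcal C$. It is finite. Since a walk can be extended by one edge, the vectors $r(\sigma)\in\mathbb R^M$ satisfy
$$r(T(\sigma,j))=r(\sigma)+e_j-\big(p_j(\sigma)+\varepsilon\big)\mathbf 1+a(\sigma,j),\qquad a(\sigma,j)\in\mathbb R_{\ge0}^M.\tag{7}$$

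A first consequence is that a learner with small regret must be able to approximate every probability vector by an output.

**Theorem 3.5.** *For every $q\in\Delta$ there is a state $\sigma$ with $p_j(\sigma)\ge q_j-\varepsilon$ for all $j$. Hence $\varepsilon\ge M^{-1}S^{-1/d}$.*

**Proof:** Choose $\sigma\in\mathcal C$ to maximize $\langle q,r(\sigma)\rangle$. The inner product of (7) with $q$ gives $0\ge q_j-p_j(\sigma)-\varepsilon$ for all $j$. Equivalently, $q\in p(\sigma)+\varepsilon\mathbf 1-M\varepsilon\Delta$. So $S$ translates of $-M\varepsilon\Delta$ cover $\Delta$, and comparing volumes gives $S(M\varepsilon)^d\ge1$. $\square$

For $M=2$ this recovers the known bound $1/(2S)$. For $M\ge3$ its constant is too small. The following theorem gives the true one.

**Theorem 3.6.** *Fix $M\ge2$, and let $\varepsilon_M(S)$ be the infimum of the regret over all learners with at most $S$ states and deterministic, time-invariant updates. Put*
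$$c_M=\frac{d}{2M}\Big(\frac{M}{d!}\Big)^{1/d},\qquad d=M-1.$$
*There is a constant $C$, depending only on $M$, such that for all sufficiently large $S$,*
$$1-CS^{-1/(3d)}\ \le\ \frac{\varepsilon_M(S)}{c_MS^{-1/d}}\ \le\ 1+CS^{-1/d}.$$
*The tally algorithm achieves the upper bound.*

**Proof:** The upper bound is Theorem 3.3 with $\ell=\lfloor(d!\,S/M)^{1/d}\rfloor-2d$.

For the lower bound, we show that under random input the vectors $r(\sigma)$ nearly perform a lattice random walk, confined to a region made of $S$ lattice cells. We then bound the cost of confinement by transporting that region onto the simplex. The transport step borrows the device of Gromov's proof of the isoperimetric inequality, in the form used by Figalli, Maggi and Pratelli (2010). Throughout, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

Let $H=\{x\in\mathbb R^M:\sum_i x_i=0\}$, with its $d$-dimensional volume. Let $\Pi$ be the orthogonal projection onto $H$, so that $\Pi e_j=v_j$. Let $B_\rho$ be the ball of radius $\rho$ about the origin in $H$. The lattice $\Lambda=\Pi\mathbb Z^M$ has basis $v_1,\dots,v_d$, whose Gram determinant is $1-d/M=1/M$. Let $F$ be the open parallelepiped spanned by this basis. Then
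$$\operatorname{vol}F=\frac1{\sqrt M},\qquad \operatorname{vol}\Delta=\frac{\sqrt M}{d!}.$$

*Step 1: uniformly random input.* Let $J_1,J_2,\dots$ be independent and uniform. Draw $\sigma_0$, independently of them, from the stationary distribution of the resulting chain on $\mathcal C$. Put
$$a_t=a(\sigma_{t-1},J_t),\qquad R_t=\Pi\, r(\sigma_t),\qquad W_n=\sum_{t=1}^nv_{J_t}.$$
We have $\mathbb E\,e_{J_t}=\mathbf 1/M$ and $\mathbb E\,p_{J_t}(\sigma_{t-1})=1/M$. Taking expectations in (7) and using stationarity gives $\mathbb E\,a_t=\varepsilon\mathbf 1$. Since $a_t\ge0$, it follows that $\mathbb E|a_t|\le M\varepsilon$. Projecting (7) gives $R_t=R_{t-1}+v_{J_t}+\Pi a_t$, and so
$$\mathbb E\,|R_n-R_0-W_n|\le nM\varepsilon.\tag{8}$$

Call a function $\psi:H\to\mathbb R$ *admissible* if
$$\psi(x+\Pi a)\ge\psi(x)-\frac1M\sum_ia_i\qquad\text{for all }x\in H,\ a\in\mathbb R^M_{\ge0}.$$
Affine functions with gradient in $\Delta_0=\Delta-\mathbf 1/M$ are admissible. So are translates, averages and finite-valued suprema of admissible functions. Apply the definition with $x=R_0+v_{J_1}$ and $a=a(\sigma_0,J_1)$, and use $\mathbb E\psi(R_1)=\mathbb E\psi(R_0)$. For every admissible $\psi$ we obtain
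$$\mathbb E\sum_{j=1}^M\big(\psi(R_0+v_j)-\psi(R_0)\big)\le M\varepsilon.\tag{9}$$

*Step 2: the cells of the states fill most of a large ball around $R_0$.* Define the bounded open set
$$\Omega=\bigcup_{\sigma\in\mathcal C}\big(\Pi\, r(\sigma)+F\big),\qquad 0<\operatorname{vol}\Omega\le\frac S{\sqrt M}.$$
Let $\rho\ge1$, and let $Z$ be uniform in $B_\rho$ and independent of $R_0$. We claim that
$$\Pr(R_0+Z\notin\Omega)\le C\rho^2\varepsilon.\tag{10}$$

Let $U$ be uniform in $F$ and independent of everything else. For every fixed $y\in H$ we have $\Pr(U+y\notin F)\le C|y|$. Since $R_n+F\subseteq\Omega$, inequality (8) gives
$$\Pr(R_0+W_n+U\notin\Omega)\le\Pr\big(U+(R_0+W_n-R_n)\notin F\big)\le Cn\varepsilon.\tag{11}$$

To compare $Z$ with $W_n+U$, put $n_0=\lceil2M(\rho+d)^2\rceil$. Suppose that $w\in\Lambda$ and that $w+F$ meets $B_\rho$, so that $|w|\le\rho+d$. Write $w=\Pi m$ with $m\in\mathbb Z^M$. By adding an integer multiple of $\mathbf 1$ to $m$, we can arrange that $n=\sum_im_i$ lies in $[n_0,n_0+M)$. Then $m_i=n/M+w_i\ge1$ for all $i$. Stirling's formula and the inequality $\log(1+t)\le t$ give
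$$\Pr(W_n=w)\ge\frac{n!\,M^{-n}}{m_1!\cdots m_M!}\ge c\,n^{-d/2}\exp\Big(-\sum_im_i\log\frac{Mm_i}{n}\Big)\ge c\,n^{-d/2}e^{-M|w|^2/n}\ge c\rho^{-d}.$$

The density of $W_n+U$ on $w+F$ equals $\sqrt M\Pr(W_n=w)$. Thus, almost everywhere, the density of $Z$ is at most $C$ times the sum of the densities of $W_n+U$ over $n_0\le n<n_0+M$. Each of these variables is independent of $R_0$. Summing (11) over these $M$ values of $n$ proves (10).

*Step 3: a test function.* Put
$$\kappa=\Big(\frac{\operatorname{vol}\Delta_0}{\operatorname{vol}\Omega}\Big)^{1/d}\ge\Big(\frac{M}{d!\,S}\Big)^{1/d}.\tag{12}$$
We use two classical facts.

1. There is a convex function $\varphi:H\to\mathbb R\cup\{+\infty\}$, finite on $\Omega$, whose gradient carries the uniform probability measure on $\Omega$ to the uniform probability measure on $\Delta_0$ (Brenier, 1991). Its pointwise (Alexandrov) Hessian satisfies $\det D^2\varphi=\kappa^d$ almost everywhere in $\Omega$ (McCann, 1997, Section 4). Neither connectedness nor boundary regularity of $\Omega$ is needed.
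2. The distributional Laplacian of a finite convex function is a nonnegative measure. Its absolutely continuous part has density equal to the trace of the pointwise Hessian (Evans and Gariepy, 1992, Sections 6.3–6.4).

Let $\Omega'\subseteq\Omega$ be the set of full measure on which $\varphi$ is differentiable with gradient in $\Delta_0$. Define
$$\psi(x)=\sup_{y\in\Omega'}\big(\varphi(y)+\langle\nabla\varphi(y),x-y\rangle\big).$$
This function equals $\varphi$ on $\Omega'$. Its affine pieces have gradients in $\Delta_0$, so it is finite, Lipschitz, convex and admissible on all of $H$. By continuity, $\psi=\varphi$ on $\Omega$.

The inequality of arithmetic and geometric means, applied to the eigenvalues of the Hessian, gives $\operatorname{tr}D^2\psi\ge d\kappa$ almost everywhere in $\Omega$. Let $\chi$ be a smooth probability density supported in $B_1$, and put $u=\psi*\chi$. Then $u$ is smooth, convex and admissible. By the second fact,
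$$\operatorname{tr}D^2u\ge d\kappa\,(1_\Omega*\chi)\quad\text{on }H.\tag{13}$$

*Step 4: conclusion.* Since $\sum_jv_j=0$, Taylor's formula gives
$$\sum_j\big(u(x+v_j)-u(x)\big)=\sum_j\int_0^1(1-t)\,\langle D^2u(x+tv_j)\,v_j,v_j\rangle\,dt.\tag{14}$$
Apply (9) to the admissible function $u(\cdot+y)$, and integrate over $y\in B_{\rho+2}$. The integrands in (14) are nonnegative, and $B_{\rho+2}+tv_j\supseteq B_{\rho+1}$. Also $\sum_j\langle Qv_j,v_j\rangle=\operatorname{tr}Q$ for every linear map $Q$ of $H$, because $\sum_jv_jv_j^{\mathsf T}=\Pi$. Hence
$$M\varepsilon\operatorname{vol}B_{\rho+2}\ \ge\ \frac12\,\mathbb E\int_{R_0+B_{\rho+1}}\operatorname{tr}D^2u\ \ge\ \frac{d\kappa}{2}\,\mathbb E\operatorname{vol}\big(\Omega\cap(R_0+B_\rho)\big).$$
The second inequality uses (13) and the support of $\chi$. The last expectation equals $\operatorname{vol}B_\rho\cdot\Pr(R_0+Z\in\Omega)$. By (10) and (12),
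$$\varepsilon\ \ge\ \frac{d\kappa}{2M}\Big(\frac{\rho}{\rho+2}\Big)^d\Pr(R_0+Z\in\Omega)\ \ge\ c_MS^{-1/d}\Big(1-\frac{2d}{\rho}-C\rho^2\varepsilon\Big).$$
If $\varepsilon\ge c_MS^{-1/d}$, there is nothing to prove. Otherwise take $\rho=S^{1/(3d)}$. Both error terms are then at most $CS^{-1/(3d)}$. $\square$

## 4 Applications: Simon

Mandelshtam and Komarova (2014) discuss the sign for Plane, which Simon's parents produced correctly 28% of the time on average, and Simon 67% of the time. They observe that their two-form model cannot account for this. Theorem 3.1 shows that the observation does not depend on independence. Taking $A$ to be all forms except $i$ gives $P_i\le M\nu_i$. Since $0.67/0.28>2$, the original algorithm needs at least three forms to reproduce these frequencies, for every stationary source and every $L$.

On the other hand, one cannot infer from the original algorithm alone that a boosted form was the most common one in the input. Consider the hypothetical frequencies $(0.45,0.18,0.09,0.28)$, with the correct sign listed last. They satisfy (4) strictly, so a suitably ordered source makes the learner adopt the correct sign although an incorrect one is much more common. Likewise, the frequencies $(0.4,0.25,0.35)$ from the simulations of Mandelshtam and Komarova admit a stationary ergodic source from which the learner adopts form 3. By Theorem 3.4, the tally algorithm adopts form 1 in both examples as its increment tends to zero. The two models could therefore be told apart by an experiment that fixes the frequencies and varies the order.

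Theorem 3.6 also gives a precise cost for the complexity of a rule. As $\varepsilon\to0$, the number of states that is necessary and sufficient for regret $\varepsilon$ is asymptotic to
$$\frac{M}{(M-1)!}\Big(\frac{M-1}{2M\varepsilon}\Big)^{M-1}.$$
For two, three and four forms this is $1/(2\varepsilon)$, $1/(6\varepsilon^2)$ and $9/(256\varepsilon^3)$.

## 5 Conclusions

With three or more forms, the algorithm of Mandelshtam and Komarova can be misled by the order of its input, however small the increment. Changing the update on the boundary of the simplex corrects this. For each fixed number of forms, the corrected algorithm has the least possible regret for its number of states, up to a factor that tends to one.

The lower bound concerns deterministic, time-invariant updates and the worst order of input. It makes no claim about randomized updates, or about learners that need to succeed only on independent sentences. We have also not determined the second term in the expansion of $\varepsilon_M(S)$.
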